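# The Optimal Cost per Pattern of Frequent Ordered Tree Discovery

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Collections of XML and HTML documents are commonly modeled by labeled ordered trees, and a basic mining task is to list the tree patterns that occur often in them. Asai, Abe, Kawasoe, Arimura, Sakamoto and Arikawa [3] call a pattern $\sigma$-frequent if its root can be placed at no fewer than $\theta=\lceil\sigma n\rceil$ of the $n$ data nodes. Their algorithm FREQT lists the $F$ frequent patterns in time $O(k^2bLN)$. Here $k$ is the largest size of a frequent pattern, $b$ is the maximum branching factor, $L$ is the number of labels, and $N\le nF$ is the total length of the rightmost occurrence lists. Even when $k$, $b$ and $L$ are small, each pattern may therefore cost a pass over the data.

In this paper, we determine how far this cost can be reduced. Up to factors polynomial in $k$, $b$ and $L$, and assuming the Strong Exponential Time Hypothesis (SETH), the best amortized cost per pattern is essentially

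$$\mu=\max\{0,\ \min\{\theta,\ n/2-\theta\}\}.$$

- **Lower bound (Theorem 14).** Fix any polynomial-time computable threshold $\theta(n)$ with $\mu\ge n^{\Omega(1)}$. Under SETH, no algorithm runs in time $O(n^c+k^c\mu^{1-\varepsilon}F)$, for any constants $c,\varepsilon>0$. This holds for a single binary data tree with three labels.
- **Matching upper bound (Theorem 9).** The frequent patterns of any tree or forest can be listed in time $O(k^5bL^2(n+\mu F)\log n)$.
- **Document count (Theorem 16).** Suppose that support is instead the number of trees containing the pattern. Under SETH, no algorithm runs in time $\gamma(\theta)(n^c+k^cn^{1-\varepsilon}F)$, for any function $\gamma$.

Thus, at every fixed rational $\sigma\in(0,1/2)$, SETH rules out replacing the factor $N$ in the bound for FREQT by $N/n^{\varepsilon}$. This remains so after arbitrary polynomial preprocessing, and with any polynomial dependence on $k,b,L$. On the other hand, a cost per pattern polynomially below $n$ is attainable as soon as $\sigma$ is polynomially close to $0$ or to $1/2$.

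The lower bound encodes a satisfiability instance in caterpillars, which are the densest branching patterns that a tree can support. The upper bound rests on a counting argument: frequent patterns have few occurrences, on average, at nodes with large subtrees. At the remaining nodes, we can update the search without visiting the patterns already known to be frequent.

### 1.1 Related Works

FREQT [3] and Zaki's TreeMiner [17] grow patterns along the rightmost branch and keep their occurrences. Later work, surveyed in [7] and continued for embedded patterns in [6], makes the candidate sets and occurrence lists smaller. We know of no earlier bound for ordered trees in which the threshold replaces the data size, and of no earlier lower bound on the amortized cost of listing all frequent ordered trees.

Known hardness results concern other tasks. Komoto, Kurita and Ono [12] show that the maximal frequent ordered trees cannot be listed in output-polynomial time unless P = NP, even at height two. Abboud et al. [1] prove a quadratic SETH bound for one unordered subtree test. Capelli and Strozecki [5] list the models of a monotone DNF with delay independent of the number of terms. After complementation, this is itemset mining at threshold one.

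We use several known ideas. Maintaining the border of the frequent sets as data arrive is due to Thomas et al. [15] and Aumann et al. [4]. We use a thicker border than theirs, and exploit its connectivity. Splitting the variables of a formula follows Williams [16], and the use of blocks and hyperedges follows Lincoln et al. [13] and Abboud et al. [2]. Counting the vertices that a set of edges avoids is the device of the classical reduction from clique to balanced biclique [10]. Our set with distinct differences is a simple variant of the construction of Erdős and Turán [8].

### 1.2 Organization

Section 2 fixes the notation. Section 3 presents the algorithms, and Section 4 proves the lower bounds. Section 5 concludes.

## 2 Preliminaries

### 2.1 Labeled Ordered Trees

A *pattern* is a rooted ordered tree with node labels, taken up to isomorphism. Its size $|T|$ is its number of nodes. The *data* $D$ is such a tree, or a forest of them, with $n$ nodes and $L\le n$ labels. Each node has at most $b\ge1$ children. We write $D_y$ for the subtree formed by a node $y$ and all its descendants.

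An *extension* of $T$ is obtained by inserting one new leaf, with any label, under any node and at any position among its children. There are $(2|T|-1)L$ such insertions. We also use an empty pattern $\bot$, whose extensions are the one-node patterns. Deleting the only node of such a pattern counts as a leaf deletion.

A family $\mathcal S$ is *hereditary* if it contains $\bot$ and is closed under leaf deletion. Its *border* $\partial\mathcal S$ consists of the extensions of members of $\mathcal S$ that are not in $\mathcal S$. It contains the negative border of [14], and may be larger.

### 2.2 Matching of Trees

As in [3], a *matching* of $T$ into $D$ is an injective map on nodes that preserves labels, the parent relation and the order of siblings. We say that $T$ *occurs at* $y$ if some matching sends its root to $y$. The set of these nodes is $Occ(T)$, and its size is the *support* of $T$. By convention, $\bot$ occurs at every node. A nonempty pattern is *frequent* if its support is at least $\theta$.

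**Lemma 1.** *Every connected part of a frequent pattern is frequent. If a node of a frequent pattern has $j$ children, then $j\theta\le n-1$.*

**Proof.** The image of the root is the ancestor, at a fixed distance, of the image of any node of a given depth. Two matchings with different root images therefore send the nodes of each depth to disjoint sets. Both claims follow. □

The following greedy test is standard; see [11].

**Lemma 2.** *Let $T_1,\dots,T_r$ be the subtrees at the children of the root of $T$. Starting with $j=1$, scan the children $u$ of $y$ from left to right while $j\le r$, and increase $j$ whenever $T_j$ occurs at $u$. Then $T$ occurs at $y$ iff the root labels agree and the scan ends with $j=r+1$. Applied recursively, the test takes time linear in the number of nodes of $D_y$ at distance less than $|T|$ from $y$.*

**Proof.** By induction on $j$, the scan places $T_j$ no further right than any matching does. The recursion compares each data node with at most one pattern node. □

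### 2.3 Problem Statement

> **Frequent Pattern Discovery Problem**
> Given $D$ and an integer $1\le\theta\le n$, list all frequent patterns.

The supports need not be reported. We write $F$ for the number of frequent patterns and $k$ for their largest size, with $k=1$ if $F=0$. Time is measured on a RAM with unit-cost pointer operations.

SETH [9] states that for every $\eta>0$ there is an $h$ such that satisfiability of $h$-CNF formulas on $v$ variables cannot be decided in time $O(2^{(1-\eta)v})$. Its randomized version gives the same lower bounds for bounded-error algorithms.

## 3 Mining Algorithms

Fig. 1 shows our main algorithm. Its parameter $K$ is a guess for $k$. A node $y$ is *light* if $|D_y|\le K^2$, and *heavy* otherwise. Let $y_1,\dots,y_n$ be the nodes in postorder.

The algorithm stores two disjoint families $\mathcal S$ and $\mathcal B$ in a trie, each pattern being represented by its preorder sequence of depths and labels. Every nonempty stored pattern $T$ has a set $W(T)$ of nodes, kept in a balanced search tree.

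> **Algorithm** Border$(K)$
>
> 1. Set $\mathcal S:=\{\bot\}$. Put all one-node patterns into $\mathcal B$, with empty sets $W$.
> 2. For $i=1,\dots,n$, perform stage $i$:
>    - (a) If $y_i$ is light, find the patterns of $\mathcal B$ that occur at $y_i$. If it is heavy, find the nonempty patterns of $\mathcal S\cup\mathcal B$ that occur at $y_i$.
>    - (b) Add $y_i$ to $W(T)$ for each pattern $T$ found.
>    - (c) While some $T\in\mathcal B$ has $|W(T)|=\theta$, do the following. If $|T|>K$, fail. Otherwise move $T$ to $\mathcal S$, and put each extension $T'$ of $T$ that is not yet stored into $\mathcal B$, with $W(T'):=W(T)\cap Occ(T')$.
> 3. Return $\mathcal S\setminus\{\bot\}$.

**Figure 1.** *Listing the frequent patterns by maintaining the border*

Sections 3.1 and 3.2 implement Step (a), and Section 3.3 proves a cost per pattern proportional to $\theta$. Section 3.4 treats large thresholds.

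### 3.1 Light Nodes

Call two patterns *adjacent* if one is an extension of the other, or if both are extensions of the same pattern. A pattern of size at most $K+1$ has $O(K^2L)$ adjacent patterns.

**Lemma 3.** *Let $\mathcal S$ be hereditary, and let $\mathcal B(y)$ be the set of patterns of $\partial\mathcal S$ that occur at $y$. If $D_y\in\mathcal S$, then $\mathcal B(y)$ is empty. Otherwise $\mathcal B(y)$ is connected under adjacency, and contains the shortest preorder prefix of $D_y$ that is not in $\mathcal S$.*

**Proof.** Every pattern occurring at $y$ is obtained from $D_y$ by leaf deletions, which gives the first claim. Suppose that $D_y\notin\mathcal S$.

Call an ordering $\pi$ of the nodes of $D_y$ *admissible* if parents precede their children. Its first $j$ nodes form a pattern $\pi_j$, which is an extension of $\pi_{j-1}$. The indices $j$ with $\pi_j\in\mathcal S$ form an initial segment. Let $\beta(\pi)$ be the first $\pi_j$ outside $\mathcal S$. Then $\beta(\pi)\in\mathcal B(y)$, and this applies in particular to the preorder.

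Every $T\in\mathcal B(y)$ has the form $\beta(\pi)$. Indeed, $T$ is some $R\in\mathcal S$ with one more leaf. Fix a matching of $T$ at $y$, and list the image of $R$, then the image of this leaf, and then the other nodes.

Any admissible ordering can be turned into any other by swaps of consecutive nodes, through admissible orderings: repeatedly swap a consecutive pair that the target orders differently. So let $\pi$ and $\pi'$ differ by a swap at positions $j,j+1$. Their prefixes agree except at index $j$. If $\pi_{j-1}\notin\mathcal S$ or $\pi_{j+1}\in\mathcal S$, then $\beta(\pi)=\beta(\pi')$. Otherwise

$$\beta(\pi)\in\{\pi_j,\pi_{j+1}\},\qquad \beta(\pi')\in\{\pi'_j,\pi_{j+1}\},$$

and the two patterns are equal or adjacent. □

At a light node $y$, Step (a) first looks up at most $K+1$ preorder prefixes to find a starting pattern. It then runs a graph search under adjacency, entering only patterns that lie in $\mathcal B$ and occur at $y$.

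### 3.2 Heavy Nodes

At a heavy node $y$, Step (a) searches from $\bot$. For each member of $\mathcal S$ that it reaches, it tests all extensions and enters those that occur at $y$. No pattern is entered twice. When $\mathcal S$ is hereditary and $\mathcal B=\partial\mathcal S$, this finds all stored patterns occurring at $y$. The next lemma bounds the total work.

**Lemma 4.** *Let $\mathcal S$ be a hereditary family of patterns of size at most $K$. Let $Y$ be a set of heavy nodes such that each pattern of $\partial\mathcal S$ occurs at no more than $\theta$ nodes of $Y$. Then the number of pairs $(T,y)\in\mathcal S\times Y$ such that $T$ occurs at $y$ is at most $2K(K+1)L\,\theta\,|\mathcal S|$.*

**Proof.** Fix such a pair and a matching of $T$ at $y$, and let $s=|T|$. A *gap* is a maximal interval of the preorder of $D_y$ that avoids the image of $T$.

Some gap has at least $K+1-s$ nodes. For $s=0$ this is clear. For $s\ge1$ the image contains $y$, so there are at most $s$ gaps. If each had at most $K-s$ nodes, we would have $|D_y|\le s(K+1-s)\le K^2$, and $y$ would be light.

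Add the nodes of this gap to the image one at a time, in preorder. We claim that each step is an extension. For $s=0$ this is again clear. Otherwise let $w$ be the image node just before the gap. The parent of a gap node is either an earlier node of the gap, or precedes the gap. In the second case it is $w$ or an ancestor of $w$, since subtrees are preorder intervals, and so it belongs to the image.

The size reaches $K+1$, so the sequence leaves $\mathcal S$. Suppose that it first does so at step $j\le K+1$, by an insertion that turns $R\in\mathcal S$ into $R'\in\partial\mathcal S$. The $j$ added nodes are consecutive in the preorder of $R'$ and end at the inserted leaf. Hence $R$, the insertion and $j$ determine $T$.

There are $|\mathcal S|$ choices for $R$, at most $2KL$ for the insertion, and $K+1$ for $j$. Since $R'$ occurs at $y$, at most $\theta$ choices remain for $y$. □

### 3.3 Analysis of the Algorithm

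Let $Occ_i(T)=Occ(T)\cap\{y_1,\dots,y_i\}$. Let $\mathcal S_i$ consist of $\bot$ and the patterns with $|Occ_i(T)|\ge\theta$. These families are hereditary and increase with $i$. The invariant after stage $i$ is as follows.

> $(\mathrm I_i)$ We have $\mathcal S=\mathcal S_i$ and $\mathcal B=\partial\mathcal S_i$. For $T\in\mathcal B$, we have $W(T)=Occ_i(T)$. For nonempty $T\in\mathcal S$, the set $W(T)$ is a subset of $Occ_i(T)$ that includes all its heavy nodes.

**Lemma 5.** *Suppose that $(\mathrm I_{i-1})$ holds when stage $i$ starts. Let $T$ be an extension of some $R\in\mathcal S_i$ with $|R|\le K$, and let $y\in\{y_1,\dots,y_i\}$. During stage $i$, we can test whether $T$ occurs at $y$ in time $O(bK^2\log n)$.*

**Proof.** The case $R=\bot$ is trivial. All children of $y_1,\dots,y_i$ lie among $y_1,\dots,y_{i-1}$. Hence the subtrees at the children of the root of $R$ belong to $\mathcal S_{i-1}$. Each subtree $T_j$ at a child of the root of $T$ is one of these, an extension of one of these, or a single node. So $T_j$ was already stored when stage $i$ started.

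Run the scan of Lemma 2. At a heavy child $u$, check whether $u\in W(T_j)$. At a light child, use the recursive test, which takes time $O(K^2)$. □

**Lemma 6.** *If stages $1,\dots,i$ do not fail, then $(\mathrm I_i)$ holds.*

**Proof.** Step 1 establishes $(\mathrm I_0)$. Assume $(\mathrm I_{i-1})$. Step (a) is correct by Sections 3.1 and 3.2 and Lemma 5. After Step (b), the old members of $\mathcal S$ have the required sets $W$, and every $T\in\mathcal B$ satisfies

$$W(T)=Occ_i(T),\qquad |W(T)|\le\theta .$$

Step (c) preserves this, because an extension of $T$ occurs only where $T$ does. Thus only members of $\mathcal S_i$ are moved, and they are moved with complete sets $W$.

When the loop ends, $\mathcal B$ consists of the extensions of members of $\mathcal S$ that are not in $\mathcal S$, and none of them is in $\mathcal S_i$. Induction on size now gives $\mathcal S_i\subseteq\mathcal S$. □

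**Theorem 7.** *The frequent patterns of a tree or forest can be listed in time $O(k^5bL^2(n+\theta F)\log n)$.*

**Proof.** A run that does not fail is correct by Lemma 6, and a run fails only if $k>K$. We try $K=1,2,4,\dots$, and so succeed with some $K<2k$.

Consider one run, successful or not. A *probe* consists of forming a pattern, looking it up, and if necessary testing it at one node and updating its record. It takes time $O(bK^2\log n)$. At all times $|\mathcal S|\le F+1$, so $O(KL(F+1))$ patterns are ever stored. We count the probes.

- The starting patterns at light nodes take $O(Kn)$ probes.
- Whenever a search at a light node enters $T\in\mathcal B$, the set $W(T)$ then grows. This happens at most $\theta$ times for each stored pattern, and costs $O(K^2L)$ probes each time.
- Let $i$ be the last stage started. Each pattern of $\partial\mathcal S_{i-1}$ occurs at no more than $\theta$ of $y_1,\dots,y_i$. By Lemma 4 applied to $\mathcal S_{i-1}$, all searches at heavy nodes together enter members of $\mathcal S$ only $O(K^2L\theta(F+1))$ times. Each entry costs $O(KL)$ probes.
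- Step (c) takes $O(KL\theta)$ probes for each pattern moved.

The total is $O(Kn+K^3L^2\theta(F+1))$ probes. Since $\theta\le n$, summing over the runs gives the bound. □

### 3.4 Thresholds near One Half

A branching pattern with support close to $n/2$ forces most of the data to look alike. A *fork* is a four-node pattern whose root has two children, one of which has a child.

**Lemma 8.** *If $\theta>n/3$, the frequent patterns of a tree or forest can be listed in time $O(k^3bL(n+\mu F))$.*

**Proof.** At most two labels are frequent, so at most 32 forks can be frequent. By Lemma 2, we compute their occurrences in time $O(n)$.

We then generate candidates level by level, by the rightmost expansions of [3]. Apart from the one-node patterns, which are counted directly, there are $O(kLF)$ candidates, each of size at most $k+1$. It remains to compute their supports.

*Case 1: no fork is frequent.* By Lemma 1, a frequent pattern is either a path, or a path with two leaves attached to its last node. The supports of the paths of a given size sum to at most $n$, so at most two of them are frequent. A pattern of the second kind is determined by its two root-to-leaf paths. Hence $F\le6k$. Testing a candidate at all nodes takes time $O(kn)$, for a total of $O(k^3Ln)$.

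*Case 2: a fork $\Phi$ is frequent.* Let $G=Occ(\Phi)$, and let $\deg y$ be the number of children of $y$. Counting edges gives

$$0\le\sum_{y\in G}(\deg y-2)+\sum_{y\notin G}\deg y\le n-1-2\theta .$$

Thus $\mu=n/2-\theta\ge1/2$, and fewer than $2\mu$ internal nodes lie outside $G$ or have more than two children. In particular, there are fewer than $|G|+2\mu$ internal nodes. Each node of $G$ has an internal child, so fewer than $2\mu$ nodes of $G$ have more than one.

Call an internal node *regular* if it lies in $G$ and has exactly two children, exactly one of them internal. The other internal nodes are *irregular*, and there are fewer than $4\mu$ of them. The fork $\Phi$ determines the label of a regular node, the label of its leaf child, and the side on which this leaf lies.

Consider the candidates of size $j\ge2$. The *view* of an internal node $y$ is the part of $D_y$ at distance less than $j$ from $y$. Let $\iota(y)$ be the number of irregular nodes in this view. Then $\sum_y\iota(y)\le4j\mu$, and the nodes with $\iota(y)>0$ can be found in time $O(n)$.

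All views with $\iota(y)=0$ are identical, so one test decides a candidate at all these nodes. Any other view falls into at most $1+b\,\iota(y)$ pieces when its irregular nodes are removed, and each piece has at most two nodes per level. These views therefore have total size $O(j^2b\mu)$. By Lemma 2, a candidate costs $O(k^2b\mu)$. The total time is $O(kn+k^3bL\mu F)$. □

**Theorem 9.** *For every threshold $\theta$, the frequent patterns of a tree or forest can be listed in time $O(k^5bL^2(n+\mu F)\log n)$.*

**Proof.** If $\theta\le n/3$, then $\mu\ge\theta/2$ and Theorem 7 applies. Otherwise use Lemma 8. □

### 3.5 An Example

Let $D$ consist of $n/k$ copies of a star with $k$ distinctly labeled nodes, where $k=\log_2 n+O(1)$, and let $\theta=2$. Then $F=\Theta(n)$, and every frequent pattern has support $n/k$. FREQT builds lists of total length $\Theta(n^2/\log n)$, whereas Border takes time $n\log^{O(1)}n$.

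This example needs many components, or a root of large degree. In a single tree of small degree, the mean support of the frequent patterns is always close to the threshold.

**Proposition 10.** *If $D$ is a single tree, the supports of its frequent patterns sum to $O(k^4bL\,\theta F)$.*

**Proof.** Take $K=k$. We may assume that $F\ge1$ and that the root is heavy, since otherwise the claim is trivial. By Lemma 4, there are $O(k^2L\theta F)$ occurrences of frequent patterns at heavy nodes.

Let a frequent $T$ occur at a light node $u$. Repeatedly add the parent of the current root to the occurrence, until the root is heavy or the pattern is infrequent. Let $(T',y)$ be the resulting pattern and node. Either $T'$ is frequent and $y$ is heavy, or $T'$ is an infrequent pattern made of a new root above a frequent pattern. There are at most $LF\theta$ pairs of the second kind.

Given $(T',y)$, the node $u$ lies in the subtree of a light child of $y$. This leaves at most $bk^2$ choices, and each choice determines $T$. □

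On a single tree we may therefore treat every node as heavy. This also yields all supports, in time $(kbL)^{O(1)}(n+\theta F)\log n$.

## 4 Lower Bounds

The reduction splits an assignment into two parts. The output patterns range over the first part, and the data range over the second. Every connected part of a frequent pattern is also output, so the main concern is to keep $F$ close to the number of assignments of the first part.

### 4.1 From Formulas to Sets

Let $\Gamma$ be an $h$-CNF formula on $(r+j)g$ variables, where $r>h\ge3$. We regard $h,r,j$ as bounded by constants and let $g$ grow. Divide the variables into $r$ *blocks* of size $g$ and a *remainder* of size $jg$.

A *vertex* is a pair $(i,a)$, where $a$ is an assignment to block $i$. Let $V$ be the set of the $r2^g$ vertices. An *item* is a set of $h$ vertices from distinct blocks. There are $d=\binom rh2^{hg}$ items, which we identify with $[d]=\{1,\dots,d\}$. A set of items *touches* the vertices in its items.

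For an assignment $\xi$ to all blocks, let $X_\xi$ be the set of the $\binom rh\ge2$ items formed from its $r$ vertices. For an assignment $\zeta$ to the remainder, let $I_\zeta$ be the set of items that, together with $\zeta$, falsify no clause. A clause meets at most $h$ blocks, so

$$X_\xi\subseteq I_\zeta\iff(\xi,\zeta)\text{ satisfies }\Gamma. \tag{1}$$

Let $m=2^{jg}$. We form a list of *transactions*. It contains each $I_\zeta$ once. For each vertex $w$, it also contains $m$ copies of the set of all items that avoid $w$. Its length $p$ and its threshold $t$ are

$$p=m(|V|+1),\qquad t=m(|V|-r)+1.$$

Write $\operatorname{cnt}(X)$ for the number of transactions containing $X$.

**Lemma 11.** *We have $\operatorname{cnt}(X_\xi)\ge t$ iff $\xi$ extends to a satisfying assignment. Only $O(2^{rg})$ sets $X$ have $\operatorname{cnt}(X)\ge t$.*

**Proof.** If $X$ touches $\nu$ vertices, then

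$$\operatorname{cnt}(X)=m(|V|-\nu)+|\{\zeta:X\subseteq I_\zeta\}|.$$

For $\nu=r$, the first claim follows from (1). For $\nu>r$, the count is at most $m(|V|-r)<t$. At most $\binom{|V|}{r}2^{\binom rh}=O(2^{rg})$ sets touch $r$ or fewer vertices. □

### 4.2 From Sets to Binary Trees

We use the labels $\mathsf A$, $\mathsf 0$ and $\mathsf 1$. For $Z\subseteq\{0,\dots,\ell-1\}$, the *caterpillar* $Cat(\ell,Z)$ consists of a downward path $u_0,\dots,u_\ell$ and, for each $i\in Z$, a leaf attached to $u_i$ to the left of $u_{i+1}$. All its labels are $\mathsf A$.

Every pattern that occurs in a caterpillar is a caterpillar. Internal nodes must be matched to internal nodes. So for $\ell\ge1$, the occurrences of $Cat(\ell,Z)$ in $Cat(\ell',Z')$ are exactly the nodes $u_s$ with

$$s+\ell\le\ell'\quad\text{and}\quad Z+s\subseteq Z'. \tag{2}$$

To control the shifts $s$, put $z(i)=i+2di^2$ for $i\in[d]$, and let $H=z(d)+1\le4d^3$. Encode a set $X\subseteq[d]$ by

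$$C(X)=Cat(H,z(X)).$$

For $|Z|\ge2$, we say that $Cat(\ell,Z)$ *represents* $X$ if $Z+s=z(X)$ for some $0\le s\le H-\ell$. In particular, $C(X)$ represents $X$ when $|X|\ge2$.

**Lemma 12.** *Let $|Z|\ge2$. Then $Cat(\ell,Z)$ represents at most one set. It has exactly one occurrence in $C(I)$ if it represents a subset of $I$, and none otherwise. Each set is represented by at most $H^2$ patterns.*

**Proof.** For $i>i'$ we have

$$z(i)-z(i')=(i-i')+2d(i-i')(i+i').$$

The residue modulo $2d$ gives $i-i'$, and the quotient then gives $i+i'$. So the positive differences in $z([d])$ are distinct, and at most one shift maps $Z$ into $z([d])$. The first two claims follow from (2). A pattern representing $X$ is determined by $\ell$ and $s$. □

The next lemma realizes a list of transactions with prescribed values of both $n$ and $\theta$.

**Lemma 13.** *Consider $p$ transactions over $[d]$, where $d\ge2$, and a threshold $1\le t\le p$. Let $f$ be the number of sets $X$ with $\operatorname{cnt}(X)\ge t$. Suppose that integers $n,\theta$ satisfy*

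$$\min\{\theta,\ n/2-\theta\}\ge pH(H+1),$$

*and let $\omega=\lceil\log_2n\rceil$. In time $O(n)$ we can build a binary tree with $n$ nodes and three labels such that, at threshold $\theta$:*

1. *for $|X|\ge2$, the pattern $C(X)$ is frequent iff $\operatorname{cnt}(X)\ge t$;*
2. *$k\le\max\{2H+1,\omega\}$ and $F\le(H+1)^2(f+1)+n\omega$.*

**Proof.** *Construction.* Take $H$ copies of $C(I)$ for each transaction $I$. Take also one *comb* $Cat(q,\{0,\dots,q-1\})$, where

$$q=\theta-Ht+H-1 .$$

Note that $H\le q\le\theta-1$. These $pH+1$ pieces have at most $pH(2H+1)+2\theta-1$ nodes. Since $n\ge2\theta+pH(2H+2)$, at least $pH+1$ of the $n$ nodes remain.

Arrange the remaining nodes in a path, the *backbone*, and attach each piece as the first child of a different backbone node. Label the backbone by a prefix of a de Bruijn word of order $\omega$ over $\{\mathsf0,\mathsf1\}$. Then no word of length $\omega$ appears twice along it.

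*Patterns with root label $\mathsf0$ or $\mathsf1$.* Only $pH+1<\theta$ edges lead from the backbone to a piece. By Lemma 1, no frequent pattern uses such an edge. So a frequent pattern of this kind is a path of fewer than $\omega$ backbone nodes. There are at most $n\omega$ of them.

*Patterns with root label $\mathsf A$.* These are caterpillars $Cat(\ell,Z)$. For $\ell\ge1$, the number of occurrences in the comb is

$$\max\{0,\ \theta-Ht+H-\ell\}<\theta .$$

A frequent caterpillar with $\ell\ge1$ must therefore occur in some $C(I)$, and so $\ell\le H$. At most $(H+1)^2$ caterpillars have $\ell\le H$ and $|Z|\le1$. By Lemma 12, every other frequent caterpillar represents a set. A caterpillar that represents $X$ has support exactly

$$\theta+(H-\ell)+H(\operatorname{cnt}(X)-t).$$

As $0\le H-\ell<H$, this is at least $\theta$ iff $\operatorname{cnt}(X)\ge t$. Both claims follow. □

The two terms of $\mu$ have distinct roles in this construction. The transactions must contribute less than $\theta$ to any support. They must also fit into the roughly $n-2\theta$ nodes left by the comb.

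### 4.3 Analysis of the Reduction

**Theorem 14.** *Let $\theta(n)$ be an integer function computable in time polynomial in $n$. Suppose that, for some $\alpha>0$ and all large $n$,*

$$\mu=\min\{\theta(n),\ n/2-\theta(n)\}\ge n^\alpha .$$

*Under SETH, there are no constants $c,\varepsilon>0$ for which the frequent patterns at threshold $\theta(n)$ can be listed in time $O(n^c+k^c\mu^{1-\varepsilon}F)$, even when the data is a single binary tree with three labels.*

**Proof.** Suppose that such an algorithm exists. We may assume that $\alpha,\varepsilon\le1$, that $c$ is a positive integer, and that $\theta(n)$ is computable in time $O(n^c)$. Fix $h\ge3$. Choose an integer $\lambda$ with

$$\varepsilon\alpha\lambda\ge2(3hc+12h+3),$$

and let $\rho=(c+2)\lambda$. Given an $h$-CNF formula $\Gamma$, add fewer than $\rho$ dummy variables so that it has $v=\rho g$ variables. We may assume that $g$ is large. Set

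$$n=2^{\lambda g},\qquad j=\Big\lfloor\frac{\log_2\mu}{g}\Big\rfloor-6h-2,\qquad r=\rho-j .$$

Since $n^\alpha\le\mu\le n$, we have $0\le j\le\lambda$ and $r\ge2\lambda>h$. Moreover,

$$2^{(j+6h+2)g}\le\mu<2^{(j+6h+3)g}. \tag{3}$$

Build the transactions of Section 4.1. Here $H=O(2^{3hg})$ and $p=O(2^{(j+1)g})$, so

$$pH(H+1)=O(2^{(j+6h+1)g}).$$

By (3), this is at most $\mu$ for large $g$. Hence Lemma 13 applies, and the whole construction takes time $n^cv^{O(1)}$. By Lemmas 11 and 13, and since $n\omega\le n^2\le2^{rg}$, the resulting tree has

$$k=O(2^{3hg}),\qquad F=O(2^{(r+6h)g}).$$

Run the supposed algorithm on this tree. By the same two lemmas, $\Gamma$ is satisfiable iff some output pattern has the form $C(X_\xi)$. We check this by decoding the leaf positions of each output pattern, in total time $kFv^{O(1)}$.

It remains to bound the running time. We have $n^c=2^{(\rho-2\lambda)g}$. By (3) and $\mu\ge n^\alpha$, we have $\mu^{1-\varepsilon}\le2^{(j+6h+3-\varepsilon\alpha\lambda)g}$. Therefore

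$$kF\le k^c\mu^{1-\varepsilon}F=O\big(2^{(\rho+3hc+12h+3-\varepsilon\alpha\lambda)g}\big)=O\big(2^{(\rho-\varepsilon\alpha\lambda/2)g}\big).$$

So $\Gamma$ is decided in time $2^{(1-\eta)v}v^{O(1)}$, where $\eta=\varepsilon\alpha/(2c+4)$. Since $\eta$ does not depend on $h$, this contradicts SETH. □

We can restate the result in the parameters of [3]. Let $N$ be the total length of the rightmost occurrence lists of the frequent patterns, and let $M$ be the total size of the maximal frequent patterns.

**Corollary 15.** *Assume SETH, and fix a rational $\sigma\in(0,1/2)$ and constants $c,\varepsilon>0$. The $\sigma$-frequent patterns of a data tree cannot be listed in time*

$$O\big(n^c+(kbL)^cN/n^{\varepsilon}\big)\qquad\text{or}\qquad O\big(n^c+(kbL)^cn^{1-\varepsilon}M\big).$$

**Proof.** Here $\mu=\Theta(n)$, $N\le nF$ and $M\le kF$. Apply Theorem 14. □

### 4.4 Document Count

Asai et al. also mention the problem *with document count*. The input is a collection of trees with $n$ nodes in total, and the support of a pattern is the number of trees in which it occurs. An infrequent pattern may now occur at many nodes, so the hypothesis of Lemma 4 is lost. The next theorem shows that the conclusion of Theorem 7 is lost as well.

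**Theorem 16.** *Under SETH, the problem with document count cannot be solved in time $\gamma(\theta)(n^c+k^cn^{1-\varepsilon}F)$, for any function $\gamma$ and any constants $c,\varepsilon>0$. This holds for binary trees with three labels, with $\theta$ equal to the number of trees.*

**Proof.** Assume that $c$ is a positive integer and $\varepsilon\le1$. Fix $h\ge3$, choose an integer $j$ with $\varepsilon j\ge2(3hc+9h)$, and put $r=2cj$. Pad the given formula to $v=(r+j)g$ variables, and use the notation of Sections 4.1 and 4.2. For a vertex $(i,a)$, let $J_{i,a}$ be the set of items that contain no vertex of block $i$ other than $(i,a)$.

We build $r+1$ trees, each a path with one caterpillar attached to every node.

- In tree $0$, the path is labeled $\mathsf0$, and the caterpillars are the $C(I_\zeta)$.
- In tree $i$, for $1\le i\le r$, the path is labeled $\mathsf1$, and the caterpillars are the $C(J_{i,a})$ for $a\in\{0,1\}^g$.

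Let $\theta=r+1$, which is a constant. A frequent pattern uses only the label $\mathsf A$, so it is a caterpillar with $\ell\le H$. By Lemma 12, a caterpillar with $|Z|\ge2$ is frequent iff it represents a set that touches at most one vertex of each block and lies in some $I_\zeta$. There are $O(2^{rg})$ such sets. By (1), the formula is satisfiable iff some $C(X_\xi)$ is frequent.

We have $n=O(2^{(j+3h)g})$, $k=O(2^{3hg})$ and $F=O(2^{(r+6h)g})$. Since $j\ge3h$, we get $n^c=O(2^{v-jg})$. Also

$$k^cn^{1-\varepsilon}F=O\big(2^{v+(3hc+9h-\varepsilon j)g}\big)=O\big(2^{v-\varepsilon jg/2}\big).$$

As before, construction and decoding add only a factor $v^{O(1)}$. The formula is decided in time $2^{(1-\eta)v}v^{O(1)}$ with $\eta=\varepsilon/(4c+2)$, contradicting SETH. □

## 5 Conclusion

We showed that frequent ordered tree patterns can be listed at an amortized cost proportional to $\min\{\theta,n/2-\theta\}$, up to factors polynomial in $k$, $b$, $L$ and $\log n$. Under SETH, its exponent cannot be lowered at any polynomial-time computable threshold for which this quantity grows polynomially. In particular, FREQT has essentially the best possible dependence on the data size at every fixed rational support below one half. With document count, a small threshold gives no such saving.

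We have not optimized the polynomial factors, and our dependence on $k$ and $L$ is worse than that of FREQT. It remains open whether the factor $b$ can be removed from Theorem 9, and whether the same time bound can be achieved in polynomial space.
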